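# HOW FAR PROGRAMMING BY ESTIMATION IS FROM MINIMAX: SHARP FACTORS UNDER ADDITIVE ERRORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that $c\cdot x$ is to be maximized over a known compact set in $\mathbb R^d$, and that only $W=c+Y$ is observed, where the law of the error $Y$ does not depend on $c$. The usual course is to maximize $W\cdot x$. Votaw [11] called this "programming by estimation"; it is also known as the plug-in rule. We shall determine by how large a factor it can be inferior to the best use of the same observation.

One example is the assignment of $n$ persons to $n$ jobs from estimated productivities, where $d=n^2$. Votaw showed that programming by estimation is stochastically at least as good as random assignment when the errors have a continuous exchangeable law. He assumed neither independence nor moments. Random assignment ignores the data, however, so his theorem leaves open whether some other rule does far better. We shall compare programming by estimation with *all* rules, including those designed for the true error law. The criterion will be maximum expected regret, as in the theory of treatment choice (see [8], [10]).

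Another example is the selection of the best of $d$ populations. There the natural rule is best among impartial rules under symmetry and monotonicity conditions (see [1]). For general feasible sets the closest results concern normal errors. In that case Basu, Nguyen and Sun [2] proved that programming by estimation is admissible, and Yang and Yuan [12, Proposition 2.1] proved that it is minimax within a constant factor. The latter paper also develops a local asymptotic theory, in fixed dimension, for non-normal samples. It is known as well that the rule can be improved considerably in particular large problems (see [6]).

Our results are as follows.

(a) For every compact feasible set and **every** error law, there is a fixed offset $b$ such that maximizing $(W-b)\cdot x$ has maximum regret at most $(1+o(1))\ln d$ times the minimax regret. The $o(1)$ depends only on $d$. No offset is needed when $Y$ is symmetric about $0$, or in the assignment problem under Votaw's hypothesis.

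(b) When $Y$ has a log-concave density and $b=EY$, the factor is $O(\ln\ln d)$. It is at most $(1+o(1))\ln\ln d$ if the density is also even in each coordinate.

(c) The factors $\ln d$ and $\ln\ln d$ are asymptotically attained by linear programs, whatever offset is used. In the first case the errors are independent and identically distributed on three points. In the second they are independent and uniform.

In particular, the constant factor of the normal theory fails even for uniform errors. Statements (a) and (b) are proved in Section 3, and (c) in Section 4. The assignment problem and its generalization are treated in Section 5.

**2. Statistical Programs and Their Regret.** Let $K\subset\mathbb R^d$ be nonempty, compact and convex, with $d\ge3$, and let $\nu$ be the law of $Y$. A *rule* is a Borel map $\varphi:\mathbb R^d\to K$. Since the objective is linear, this covers randomized rules on any compact set whose convex hull is $K$. Put

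$$h(c)=\max_{x\in K}c\cdot x,\qquad L(c,x)=h(c)-c\cdot x, \tag{1}$$

$$R(\varphi)=\sup_{c\in\mathbb R^d}E\,L(c,\varphi(c+Y)),\qquad R^*=\inf_\varphi R(\varphi). \tag{2}$$

We write $\varphi_b$ for any rule such that $\varphi_b(w)$ maximizes $(w-b)\cdot x$ over $K$. Ties may be broken in any way. The letter $C$ denotes absolute constants, and $|\cdot|$ is the Euclidean norm.

Translating $K$ changes no regret, so we assume $0\in K$. Then $h\ge0$. The seminorm

$$\|y\|=h(y)+h(-y)$$

is the range of $y\cdot x$ over $K$, and diameters will be measured in it. Let $\Pi$ be the group of orthogonal maps that preserve both $\nu$ and $\|\cdot\|$.

If $x^*$ is optimal for $c$ and $x=\varphi_b(c+Y)$, then $L(c,x)\le (Y-b)\cdot(x-x^*)$. Hence, when $b=EY$ exists,

$$R(\varphi_b)\le E\,h(Y-b). \tag{3}$$

For a random vector $Z$, let $\bar Z_M$ denote the mean of $M$ independent copies. Choose a basis $(v_i)$ of the linear span of $K$, consisting of points of $K$, with largest absolute determinant. By Cramer's rule every point of $K$ has coefficients in $[-1,1]$, so $h(z)\le\sum_i|v_i\cdot z|$. If $EZ=0$, then

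$$E|x\cdot Z|=2E(x\cdot Z)_+\le 2E\,h(Z)\quad(x\in K),\qquad E\|Z\|\le4d\,E\,h(Z). \tag{4}$$

If also $\|Z\|\le\rho$, then $|v_i\cdot Z|\le\rho$, and so

$$E\,h(\bar Z_M)\le d\rho/\sqrt M. \tag{5}$$

All our lower bounds on $R^*$ come from letting the unknown vector be a sum of independent copies of the error. The symmetry used is the classical one that makes sample means a reversed martingale.

LEMMA 1: *Let $EZ=0$. If some rule has maximum regret at most $r$ when the error is $Z$, then for every integer $M\ge1$*

$$E\,h(Z)\le r(1+\ln M)+E\,h(\bar Z_M). \tag{6}$$

PROOF: Let $\varphi$ be the rule, let $Z_1,Z_2,\dots$ be independent copies of $Z$, and put $a_m=E\,h(\bar Z_m)$. Take $c=Z_1+\dots+Z_m$ and $W=c+Z_{m+1}$. The $m+1$ summands of $W$ are exchangeable, so

$$E\,c\cdot\varphi(W)=\frac m{m+1}E\,W\cdot\varphi(W)\le m\,a_{m+1}.$$

Since $E\,h(c)=ma_m$, we have $m(a_m-a_{m+1})\le r$. Divide by $m$ and sum over $m<M$. ∎

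For normal errors the case $m=1$ gives $R^*\ge(1-2^{-1/2})E\,h(Z)$, which is the lower bound of [12]. In general $a_m$ may decrease very slowly, and all the terms are needed.

**3. Comparison of Programming by Estimation and Minimax Programming.** Fix a rule $\varphi$ and a number $0<r<\infty$ with $R(\varphi)\le r$. For a bounded Borel set $A$ with $\nu(A)>0$, let $b_A=E(Y\mid Y\in A)$, and let $Z_A$ have the conditional law of $Y-b_A$ given $Y\in A$. Because $L\ge0$,

$$E\,L(c,\varphi(c+b_A+Z_A))\le r/\nu(A)\qquad\text{for all }c. \tag{7}$$

Thus Lemma 1 applies to $Z_A$. We first show that a good rule can exist only if most of the error law is concentrated.

LEMMA 2: *If $A$ is bounded, $\nu(A)\ge\frac12$, and the diameter of $A$ is at most $\rho$, where $\rho\ge r$, then*

$$E\,h(Z_A)\le Cr\ln(d\rho/r). \tag{8}$$

*For each $0<\varepsilon\le\frac12$ there is a bounded $\Pi$-invariant set of probability at least $1-\varepsilon$ and diameter at most $C(d/\varepsilon)^2r$.*

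PROOF: We have $\|Z_A\|\le\rho$. Formula (8) follows from (5), (6) and (7) with $M=\lceil(d\rho/r)^2\rceil$.

Now replace $A$ by $\{y\in A:\|y-b_A\|\le\rho/4\}$. The new set has diameter at most $\rho/2$, and it is $\Pi$-invariant if $A$ is. By (4), (8) and Markov's inequality, the probability removed is at most $Cd(r/\rho)\ln(d\rho/r)$.

Let $\rho_0=C_1(d/\varepsilon)^2r$. Start from a Euclidean ball about $0$ of probability at least $1-\varepsilon/2$. Its diameter is at most $2^j\rho_0$ for some $j$, and we apply the replacement $j$ times. The bounds on the probabilities removed sum to at most $Cd(r/\rho_0)\ln(d\rho_0/r)$. This is at most $\varepsilon/2$ when $C_1$ is a large absolute constant. In particular every intermediate set has probability at least $\frac12$, so each step is justified. ∎

Lemma 2 is enough for a factor of order $\ln d$. To obtain the leading constant $1$ we must apply (6) with $M=d^{1+o(1)}$. We use Lewis's change of density [7], whose use in sampling arguments is familiar from [4].

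LEMMA 3: *Let $\ell=\ln d$. If $d$ exceeds an absolute constant, there is a bounded $\Pi$-invariant set $A'$ with*

$$\nu(A')\ge1-2/\ell,\qquad E\,h(Z_{A'})\le r(\ell+C\ln\ell). \tag{9}$$

PROOF: Take $A$ from Lemma 2 with $\varepsilon=1/d$, and put $Z=Z_A$. Then

$$\|Z\|\le Cd^4r,\qquad E\,h(Z)\le Cr\ell. \tag{10}$$

Let $V$ be the span of the support of $Z$, and let $k=\dim V$. If $k=0$, take $A'=A$. Otherwise minimize $E|TZ|-k^{-1}\ln|\det T|$ over positive definite operators $T$ on $V$. This function is strictly convex and tends to infinity at the boundary and at infinity. It therefore has a unique minimizer $T$, which commutes with $\Pi$.

By polar decomposition, $T$ also minimizes over all invertible operators. Put $U=TZ$ and $\Theta=U/|U|$, with $\Theta=0$ when $U=0$. Differentiating along $(I+tQ)T$ for arbitrary $Q$, we obtain

$$E\,U\Theta^{\mathsf T}=I/k,\qquad E|U|=1. \tag{11}$$

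Let $A'$ consist of those $y\in A$ with $y-b_A\in V$ and $|T(y-b_A)|\le\ell$. It is invariant, and Markov's inequality gives the first part of (9). Put $Z'=Z_{A'}$. Then $|TZ'|\le2\ell$. For unit vectors $\theta\in V$, (11) gives

$$E(\theta\cdot TZ')^2\le E\big[(\theta\cdot U)^2\,\big|\,|U|\le\ell\big]\le2\ell/k.$$

By (11), each $z\in V$ satisfies $z=E[Z\gamma(z)]$, where $\gamma(z)=k\,\Theta\cdot Tz$. Take the scalar product with $x\in K$, and split the expectation according to whether $|\gamma(z)|\le1/\ell$. By (4) and (10),

$$h(z)\le Cr+Cd^4r\,E\big[|\gamma(z)|;\ |\gamma(z)|>1/\ell\big]. \tag{12}$$

Substitute $z=\bar Z'_M$, independent of $Z$, with $M=\lceil36d\ell^4\rceil$. Given $Z$, the quantity $\gamma(z)$ is a mean of $M$ independent centered variables, each bounded by $2d\ell$ and of variance at most $2d\ell$. By Bernstein's inequality,

$$\Pr(|\gamma(z)|>1/\ell)\le2\exp(-M/(6d\ell^3))\le2d^{-6}.$$

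Hence (12) gives $E\,h(\bar Z'_M)\le Cr$. The second part of (9) now follows from (6) and (7). ∎

THEOREM 1: *For every $K$ and every error law $\nu$ on $\mathbb R^d$ there is a vector $b$, fixed by $\Pi$, such that*

$$R(\varphi_b)\le\big(\ln d+C\sqrt{\ln d}\,\big)R^*. \tag{13}$$

*If $Y$ and $-Y$ have the same law, then $b=0$.*

PROOF: Suppose first that $0<R^*<\infty$, and take $r=(1+1/\ln d)R^*$. Let $A$ be the set of Lemma 3. For the bounded range of $d$ not covered there, use the set of Lemma 2 with $\varepsilon=1/d$. Put $b=b_A$, $p=\nu(A)$ and $Z=Z_A$, with $Z$ independent of $Y$. Replacing $Y$ by $Y-b$ and $\varphi(w)$ by $\varphi(w+b)$, we may suppose $b=0$.

We must account for errors outside $A$, which need not be integrable. To do so we compare $\varphi_0$ with the smoothed rule $\psi(w)=E\varphi(w+Z)$. By (7),

$$L(w,\psi(w))\le r/p\qquad\text{for every }w. \tag{14}$$

Apply $R(\varphi)\le r$ at the random parameter $c+Z$, and then use Jensen's inequality. This gives

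$$E\,c\cdot\psi(c+Y)\ge E\,h(c+Z)-r-E\,h(Z)\ge h(c)-r-E\,h(Z).$$

Thus $R(\psi)\le r+E\,h(Z)$.

The last step uses the monotonicity behind Votaw's theorem: giving $c$ more weight relative to a fixed error cannot worsen the program selected. Let $\alpha>1$, $x=\varphi_0(c+Y)$ and $x'=\psi(c/\alpha+Y)$. The definition of $x$ and (14) give

$$(c+Y)\cdot(x-x')\ge0,\qquad(c/\alpha+Y)\cdot(x-x')\le r/p.$$

On subtraction $Y$ disappears, and we find

$$L(c,x)\le\alpha L(c/\alpha,x')+\frac{\alpha}{\alpha-1}\cdot\frac rp.$$

Taking expectations,

$$R(\varphi_0)\le\alpha\big(r+E\,h(Z)\big)+\frac{\alpha}{\alpha-1}\cdot\frac rp. \tag{15}$$

With $\alpha=1+(\ln d)^{-1/2}$, formula (13) follows from (9), or from (8) when $d$ is bounded.

If $R^*=\infty$, take $b=0$. If $R^*=0$, let $r\to0$ and then $\varepsilon\to0$ in Lemma 2. It follows that $\|Y-Y'\|=0$ almost surely for an independent copy $Y'$. With $b=b_A$ for a large ball $A$ about $0$, we then have $\|Y-b\|=0$ almost surely, so $R(\varphi_b)=0$.

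Finally, if $Y$ is symmetric then $-I\in\Pi$, which forces $b=0$. ∎

For log-concave errors a much smaller $M$ suffices. We shall use the following result of Bizeul and Klartag [3, Theorem 1.5 and Corollary 1.6], whose upper half is due to Eldan and Lehec [5]. Let $X$ be centered with a log-concave density on $\mathbb R^d$, and let $\Gamma$ be centered and normal with the same covariance. Then every finite, nonnegative, convex, positively homogeneous $h$ satisfies

$$(C\ln d)^{-1}E\,h(\Gamma)\le E\,h(X)\le C(\ln d)\,E\,h(\Gamma). \tag{16}$$

THEOREM 2: *If $Y$ has a log-concave density and $b=EY$, then for every $K$*

$$R(\varphi_b)\le C(\ln\ln d)R^*. \tag{17}$$

*If the density is also even in each coordinate, $C$ may be replaced by $1+o(1)$ as $d\to\infty$, uniformly in $K$ and $\nu$.*

PROOF: Put $Z=Y-b$. Both $Z$ and $\sqrt M\,\bar Z_M$ are log-concave, with the same covariance. By (16),

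$$E\,h(\bar Z_M)\le C(\ln d)^2M^{-1/2}E\,h(Z).$$

Choose $M$ of order $(\ln d)^4$ so that the coefficient is at most $\frac12$. Then (3) and (6) give (17).

For the second statement, let $\epsilon_i$ be independent random signs and $m_i=E|Z_i|$. The function $H(u)=E\,h(\epsilon_1u_1,\dots,\epsilon_du_d)$ is convex and even in each coordinate, hence nondecreasing in each $|u_i|$. Jensen's inequality gives $H(m)\le E\,h(Z)$. Therefore

$$E\,h(\bar Z_M)=E\,H(\bar Z_M)\le E\Big[\max_i|\bar Z_{M,i}|/m_i\Big]\,E\,h(Z).$$

The log-concave variables $Z_i/m_i$ have uniformly exponential tails. By Bernstein's inequality the expected maximum is at most $C\sqrt{(\ln d)/M}$ when $M\ge\ln d$. Take $M=\lceil\ln d\cdot\ln\ln d\rceil$ in (6), and apply (3). ∎

**4. Linear Programs in Which the Factors Are Attained.** We shall offer the programmer a choice between a large set of programs and an outside option. The apparent optimum of the large set is inflated by the errors, an effect known as the optimizer's curse (see [9]). The difficulty is to make the inflation large while ensuring that, for *every* $c$, the true optimum can be estimated accurately and nearly achieved. One construction serves for both factors.

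For each large $N$, let $Y$ be a random vector in $[-1,1]^N$, and let $Y_0\in[-1,1]$ be one further error. Let $S=S_N\to\infty$, and put $s=\ln S$ and $\tau_0=1/(sS)$. Let $G=G_N$ be a nonnegative, even, differentiable convex function on $\mathbb R^N$ with $G(0)=0$. Define

$$F(c,\tau)=\tau\big(S+G(c/\tau)\big),\qquad f(c)=\inf_{\tau>0}F(c,\tau). \tag{18}$$

Let $g$ be a nonnegative convex function on $[0,\infty)$, not depending on $N$, with $g(0)=0$. In Lemma 4 constants may depend on $g$. Consider the following conditions.

(i) For $c\ne0$ the infimum in (18) is attained at some $\tau(c)>0$, and $f(c)\le2sS\tau(c)$.

(ii) The function $g(\beta)/\beta-\ln\beta$ is nonincreasing and bounded below.

(iii) For each $c$ and each $t\in[1,2]$ there is a random variable $\xi\ge0$ with $E\xi\le Cs^{-4}$ such that, for all $\tau\ge\tau_0$,

$$|F(c+tY,\tau)-F(c,\tau)-\tau g(t/\tau)|\le\xi\,\frac{F(c,\tau)}{S\tau}=\xi\Big(1+\frac{G(c/\tau)}S\Big). \tag{19}$$

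LEMMA 4: *Under (i)–(iii), for large $N$ there is a polytope $K\subset\mathbb R^{N+1}$ such that, with error $(Y,Y_0)$,*

$$R^*\le1+Cs^{-1/2},\qquad R(\varphi_b)\ge s-C\quad\text{for every }b. \tag{20}$$

PROOF: The function $F$ is jointly convex and positively homogeneous. With (i), this shows that $f$ is a norm, hence the support function of a symmetric convex body $B$. At $c\ne0$ the differentiable function $F(\cdot,\tau(c))$ touches $f$ from above, so $f$ is differentiable there. Thus $c\cdot x$ has a unique maximizer $x(c)$ in $B$. Put $x(0)=0$.

We first prove that, uniformly in $c$ and with $W=c+Y$, there is an estimate $\hat f=\hat f(W)$ such that

$$E|\hat f-f(c)|\le C/s, \tag{21}$$

$$E[f(c)-c\cdot x(W)]\le1+Cs^{-1/2}, \tag{22}$$

$$\Pr(f(W)\ge s-C)\ge1-Cs^{-2}. \tag{23}$$

Let $\bar\tau(w)=\max(\tau(w),\tau_0)$, with $\bar\tau(0)=\tau_0$. Both $G(w/\tau)$ and $\tau G(w/\tau)$ are nonincreasing in $\tau$. Hence

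$$F(w,\bar\tau(w))\le f(w)+1/s,\qquad F(w,\bar\tau(w))\le2sS\bar\tau(w). \tag{24}$$

By convexity and (ii), $0\le\tau g(1/\tau)\le2s$ for $\tau\ge\tau_0$ and large $N$. Applying (19) with $c=0$, $t=1$ and $\tau=\tau_0$, we get $f(Y)\le3s+\xi_0$, where $E\xi_0\le Cs^{-4}$.

Put $\hat F(\tau)=F(W,\tau)-\tau g(1/\tau)$. Call $\tau$ *eligible* if $\tau\ge\tau_0$ and $\hat F(\tau)\le3sS\tau$. Let $\hat f$ be the infimum of $\hat F$ over the eligible values. By (24), $\bar\tau(W)$ is always eligible, and $|\hat f-f(W)|\le2s$.

Let $\delta=s^{-1/2}$. Let $\Omega$ be the event that the two variables $\xi$ belonging to $t=1$ and $t=1+\delta$ are both at most $s^{-2}$. Its complement has probability at most $Cs^{-2}$. The quantities averaged in (21) and (22) never exceed $2f(Y)+2s$, so the complement contributes at most $C/s$ to either expectation.

On $\Omega$, formula (19) gives $\frac12F(c,\tau)\le\hat F(\tau)\le\frac32F(c,\tau)$ for all $\tau\ge\tau_0$. Consequently $\bar\tau(c)$ is eligible, and at every eligible $\tau$ the right side of (19) is at most $6/s$ for both values of $t$. It follows that $|\hat f-f(c)|\le7/s$, which proves (21).

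Still on $\Omega$, take $\tau=\bar\tau(W)$. Then

$$\begin{aligned}f(W)&\ge F(c,\tau)+\tau g(1/\tau)-7/s,\\ f(c+(1+\delta)Y)&\le F(c,\tau)+\tau g((1+\delta)/\tau)+6/s.\end{aligned} \tag{25}$$

Since $\delta c=(1+\delta)W-(c+(1+\delta)Y)$, we have

$$\delta\,c\cdot x(W)\ge(1+\delta)f(W)-f(c+(1+\delta)Y).$$

Moreover, (ii) gives

$$\tau g((1+\delta)/\tau)-(1+\delta)\tau g(1/\tau)\le(1+\delta)\ln(1+\delta)\le\delta(1+\delta).$$

Together with (25), these yield $c\cdot x(W)\ge f(c)-1-21\delta$, which proves (22). The first line of (25) and (ii) also give $f(W)\ge S\tau-\ln\tau-C\ge s-C$, which proves (23).

Next we pass to a polytope. Choose a polytope $P$ with $(1-1/s)B\subset P\subset B$, so close to $B$ that for all $w\ne0$ every maximizer of $w\cdot x$ over $P$ is within $1/s$ of $x(w)$ in the $\ell_1$ norm. This is possible by compactness of the unit sphere and uniqueness of $x(w)$. Let $f_P$ be the support function of $P$, and put $e=f-f_P$. The gradient of $e$ has $\ell_1$ norm at most $1/s$ almost everywhere, so $|e(W)-e(c)|\le1/s$.

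Thus (21) holds for $P$ with the estimate $\hat f-e(W)$. Formula (22) holds for $P$ because of the identity

$$f(c)-c\cdot x(W)=f(c)-f(W)+Y\cdot x(W)$$

and its analogue for $P$. Formula (23) holds because $f_P\ge(1-1/s)f$. From now on $f$, $\hat f$ and $x(\cdot)$ refer to $P$.

Let $K$ be the convex hull of $P\times\{0\}$ and the two points $(0,\pm1/s)$. Its support function is $\max(f(c),|c_0|/s)$. Given $(W,W_0)$, choose the point $(0,\pm1/s)$ having the sign of $W_0$ if $|W_0|/s>\hat f$, and choose $(x(W),0)$ otherwise. The regret is at most

$$[f(c)-c\cdot x(W)]+2|\hat f-f(c)|+2/s.$$

With (21) and (22), this proves the first part of (20).

Finally let $b=(b',b_0)$, and choose a sign $\sigma$ with $\sigma b_0\ge0$. Put $u=s-C-1$, with $C$ as in (23), and take $c=0$ and $c_0=\sigma su$. The vertex $(0,\sigma/s)$ has true value $u$ and estimated value at most $u+1/s$. Every other vertex has true value at most $0$. By (23), applied at $-b'$, some point of $P\times\{0\}$ has estimated value at least $u+1$ with probability at least $1-Cs^{-2}$. On that event $\varphi_b$ has regret at least $u$. This proves the second part of (20). ∎

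THEOREM 3: *For all large $d$ there are a polytope in $\mathbb R^d$ and independent, identically distributed, symmetric errors with values in $\{-1,0,1\}$ such that $0<R^*<\infty$ and*

$$\inf_bR(\varphi_b)\ge(1-o(1))(\ln d)R^*. \tag{26}$$

*For independent errors uniform on $[-1,1]$, there is a polytope in $\mathbb R^d$ such that $0<R^*<\infty$ and*

$$\inf_bR(\varphi_b)\ge(1-o(1))(\ln\ln d)R^*. \tag{27}$$

PROOF: Let $N=d-1$. It suffices to verify (i)–(iii), first with $s\sim\ln N$ and then with $s\sim\ln\ln N$. Positivity of $R^*$ follows from (20) and Theorem 1.

*Three-valued errors.* Put $\lambda=(\ln N)^{10}$, $\eta=(\ln N)^{-4}$ and $S=N\eta^2/\lambda$. Let each error take the values $\pm1$ with probability $\lambda/(2N)$ each, and $0$ otherwise. Define

$$g(v)=v\operatorname{arsinh}v-\sqrt{1+v^2}+1,\qquad G(c)=\lambda^{-1}\sum_ig(c_i).$$

Here $g$ is the convex conjugate of $\cosh-1$, and $g''(v)=(1+v^2)^{-1/2}$. We have $(g(\beta)/\beta)'=(\sqrt{1+\beta^2}-1)/\beta^2\le1/\beta$, and $g(\beta)/\beta-\ln\beta\to\ln2-1$. This gives (ii).

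Write $v_i=c_i/\tau$ and $a_i=\operatorname{arsinh}|v_i|$. For $c\neq0$ the minimum in (18) occurs where $\sum_i(\cosh a_i-1)=\lambda S$, and there $f(c)=(\tau/\lambda)\sum_ia_i\sinh a_i$. Now $a\sinh a\le(a+2)(\cosh a-1)$ for $a\ge0$, and $a_i\le\ln(2N)\le2s-2$. This gives (i).

For (iii), let $J=\{i:Y_i\ne0\}$. Since $0\le g''\le1$, we have $|g(u+v)-g(u)-g(v)|\le|uv|$. Also $\tau g(t/\tau)\le Cs$ for $\tau\ge\tau_0$. The left side of (19) is therefore at most

$$\frac2\lambda\sum_{i\in J}|v_i|+Cs\Big|\frac{|J|}\lambda-1\Big|.$$

Young's inequality gives $\eta|v|\le g(v)+\eta^2$, whence $\sum_i|v_i|\le N\eta(1+G(c/\tau)/S)$. So (19) holds with

$$\xi=2\eta\,\frac N\lambda\,\frac{\sum_{i\in J}|c_i|}{\sum_i|c_i|}+Cs\Big|\frac{|J|}\lambda-1\Big|,$$

where the first term is omitted if $c=0$. Its mean is at most $2\eta+Cs/\sqrt\lambda\le Cs^{-4}$. This proves (26).

*Uniform errors.* Put $S=\ln N/(\ln\ln N)^8$, and define

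$$\Lambda_c(\beta)=\ln\Big(\frac1N\sum_i\cosh\beta c_i\Big),\qquad\Lambda(\beta)=\ln\frac{\sinh\beta}\beta,$$

$$G(c)=\int_0^1\Lambda_c(\beta)\frac{d\beta}{\beta^2},\qquad g(v)=v\int_0^v\Lambda(\beta)\frac{d\beta}{\beta^2}=\int_0^1\Lambda(v\beta)\frac{d\beta}{\beta^2}.$$

Both $G$ and $g$ are convex and differentiable, and

$$F(c,\tau)=S\tau+\int_0^{1/\tau}\Lambda_c(\beta)\frac{d\beta}{\beta^2}.$$

Condition (ii) follows from $0\le\beta-\Lambda(\beta)\le\ln(1+2\beta)$.

For $c\ne0$ the minimum in (18) occurs where $\Lambda_c(1/\tau)=S$. By homogeneity suppose $\tau(c)=1$. Convexity gives $\Lambda_c(\beta)\le S\beta$ for $\beta\le1$. Since $(\cosh\beta c_i-1)/\beta^2$ is nondecreasing in $\beta$, we also have $\Lambda_c(\beta)\le\exp\Lambda_c(\beta)-1\le2(S\beta)^2$ for $\beta\le1/S$. Hence $f(c)\le S(s+3)$, which gives (i).

For (iii), put

$$p_i=\frac{\cosh\beta c_i}{\sum_j\cosh\beta c_j},\qquad\zeta_i=\frac{\cosh\beta(c_i+tY_i)}{\cosh\beta c_i}\,e^{-\Lambda(t\beta)},\qquad D(\beta)=\ln\sum_ip_i\zeta_i.$$

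The left side of (19) is at most $\int_0^{1/\tau}|D(\beta)|\beta^{-2}d\beta$.

The $\zeta_i$ are independent with mean $1$, and $e^{-4\beta}\le\zeta_i\le1+4\beta$. Let $\kappa=1+\max_i|c_i|$. From $|\tanh u|\le|u|$ and $\Lambda(u)\le u^2/6$ we also get $|\ln\zeta_i|\le5\beta^2\kappa$. Thus

$$|\ln\zeta_i|+|\zeta_i-1|\le C\beta\min(1,\beta\kappa). \tag{28}$$

Call $i$ *heavy* if $\cosh\beta c_i>\sqrt N$. Let $\theta$ be the sum of $p_i$ over the heavy indices, and let $Q(\beta)$ be the sum of $p_i(\zeta_i-1)$ over the others. We have $\ln\cosh u\le u\tanh u$, and $p_i\le N^{-1/2}$ when $i$ is not heavy. Therefore

$$\theta\le\frac{2\beta\Lambda_c'(\beta)}{\ln N},\qquad E|Q(\beta)|\le CN^{-1/4}\beta\min(1,\beta\kappa). \tag{29}$$

If $\theta\le\frac14$ and $|Q|\le\frac14$, then $e^D\ge1-\theta+Q\ge\frac12$, so $|D|\le2|e^D-1|\le C\beta\theta+2|Q|$. Otherwise we use $|D|\le C\beta$, from (28). In either case

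$$|D(\beta)|\le C\beta\theta+C(1+\beta)|Q(\beta)|. \tag{30}$$

By (29), the first term of (30) contributes at most $C\Lambda_c(1/\tau)/\ln N$ to the integral. To bound this, note that $(\Lambda_c(\beta)+\ln2N)/\beta$ is nonincreasing, being the logarithm of $(\sum_{i,\pm}e^{\pm\beta c_i})^{1/\beta}$. Put $\gamma=(S/\ln2N)^{1/2}\le s^{-4}$. For $1-\gamma\le u\le1$ it follows that

$$\Lambda_c(u/\tau)\ge\tfrac12\Lambda_c(1/\tau)-\gamma\ln2N.$$

The integral of the left side over these $u$ is at most $G(c/\tau)$. Hence

$$\frac{\Lambda_c(1/\tau)}{\ln2N}\le2\gamma\Big(1+\frac{G(c/\tau)}S\Big).$$

Since $G(\beta c)$ is nondecreasing in $\beta$, the second term of (30) contributes at most $\xi'(1+G(c/\tau)/S)$, where

$$\xi'=C\int_0^{sS}\frac{(1+\beta)|Q(\beta)|}{1+G(\beta c)/S}\,\frac{d\beta}{\beta^2}.$$

By (29),

$$E\xi'\le CsSN^{-1/4}\int_0^{sS}\frac{\min(1,\beta\kappa)}{1+G(\beta c)/S}\,\frac{d\beta}\beta.$$

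The range $\beta\le N/\kappa$ contributes at most $1+\ln N$ to the last integral. In the remaining range $\beta\le sS\le\beta\kappa/2$, so

$$G(\beta c)\ge\Lambda_c(\beta/2)\ge\beta(\kappa-1)/2-\ln2N\ge\beta\kappa/8.$$

That range therefore contributes at most $8S/N$. Thus $E\xi'\le C(\ln N)^2N^{-1/4}$, and (iii) holds with $\xi=C\gamma+\xi'$. This proves (27). ∎

Theorems 1 and 3 also determine the cost of not knowing the error law. Suppose that a rule does not depend on $\nu$ and is within a finite factor of minimax for every symmetric $\nu$. Taking $Y=0$ shows that it must be a rule $\varphi_0$. The best factor that can be guaranteed for all $K\subset\mathbb R^d$, knowing only that the errors are symmetric, is therefore $(1+o(1))\ln d$.

**5. The Assignment Problem and Its Generalization.** Consider the generalized assignment problem of [11, Section 4] on a $q$-dimensional array with $n$ layers in each dimension, where $q,n\ge2$. An assignment is a set of $n$ cells meeting every layer once. The case $q=2$ is the personnel assignment problem. Let $K$ be the convex hull of the indicator arrays of assignments, so that $d=n^q$.

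COROLLARY: *If the law of the error array is invariant under permutations of the layers in each dimension, then*

$$R(\varphi_0)\le\big(q\ln n+C\sqrt{q\ln n}\,\big)R^*. \tag{31}$$

*If the law also has a log-concave density, then $R(\varphi_0)\le C\ln(q\ln n)\,R^*$.*

PROOF: These permutations belong to $\Pi$ and act transitively on the cells. The offset $b$ in Theorem 1 or Theorem 2 is therefore a constant array. Subtracting it changes all assignment sums equally, so the rules $\varphi_b$ and $\varphi_0$ coincide. ∎

The hypothesis of (31) is weaker than the complete symmetry assumed in [11]. So whenever Votaw's theorem applies, programming by estimation is also within a logarithmic factor of the best statistical program.

The polytopes of Theorem 3 are not assignment polytopes, and we do not know whether the factor in (31) can be replaced by a constant. We have also not determined the best constant in (17) for densities that are not even in each coordinate.
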